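# Greedy quantile screening on partial residuals: a sharp sparsity threshold for Gaussian covariates and step-function coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative quantile screening in varying coefficient models ranks the unused covariates by regressing the current residuals on each of them. Some of these residuals are exactly zero, and we show that they can halt the iteration. We consider independent Gaussian covariates, $n$ observations, step-function coefficients on $d$ equally likely cells, and one selection per round. The errors need no moments, but their scale may not exceed the weakest signal, and the number $p$ of covariates satisfies $\log p\le (n/d)^{1/3-\eta}$. At quantile level $\tau$ the critical number of active covariates is $s_*=(27/4)^{1/3}e^{-z^2/3}(n/d)^{2/3}$, where $z=\Phi^{-1}(\tau)$. Below $s_*$ the greedy method selects all active covariates before any other. With $\kappa s_*$ equal coefficients, $\kappa>1$, it stops after finding a fraction $x<2/3$ of them, where $27\kappa^3x^2(1-x)=4$, and no other order of entry does asymptotically better. For equal coefficients, the exponent $2/3$ remains an upper limit for splines of any degree with fixed knots. In the step-function model, ranking by regression rank scores removes the barrier.

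**Keywords:** quantile regression; varying coefficient model; iterative screening; greedy algorithm; phase transition; regression rank scores

*AMS Subject Classifications:* Primary: 62G08; Secondary: 62E20, 60D05

## 1. Introduction

Sure independence screening was introduced by Fan and Lv [4]. It was carried over to quantile regression by He et al. [8] and to varying coefficient models by Fan et al. [5]. Zhang et al. [17] combined the two extensions in their quantile nonparametric independent screening (QNIS). A marginal ranking can miss active covariates, so they iterate it as in [5]: the selected covariates are fitted jointly, and the partial residuals become the response of the next round.

Passing from least squares to the check loss changes these residuals in one basic respect. A quantile fit with $k$ parameters interpolates $k$ observations [10], a fact that [17] uses to express its estimator. The response of each later round therefore has an atom at the very quantile being estimated, and the atom grows from round to round. We ask how many active covariates the iteration can find before this atom stops it.

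For least squares, the analogous procedure is orthogonal matching pursuit, which recovers order $n/\log p$ covariates in the noiseless Gaussian linear model [14]. Forward quantile procedures have been analysed by Kong et al. [11] and Honda and Lin [9], and robust versions of matching pursuit were proposed in [16]. It is known that greedy and coordinatewise methods can fail for absolute loss [3, 15]. To our knowledge, no earlier result determines the sparsity at which this happens to residual screening on random data.

We study the model
$$Y=\beta_0(U)+\sum_{j=1}^p\beta_j(U)X_j+\sigma(U)\varepsilon ,\tag{1}$$
with active set $\mathcal M_*=\{j\ge1:\|\beta_j\|>0\}$ of size $s$, where $\|\beta_j\|^2=E\beta_j^2(U)$. For independent Gaussian covariates and step functions on $d$ cells, under conditions (i)–(iv) below, we find the critical sparsity with its constant. It has order $(n/d)^{2/3}$, however small the noise. For equal coefficients, the fraction recovered jumps there from $1$ to $2/3$.

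The main difficulty is to count the negative residuals of a fit to within $o(k)$ when its covariates were chosen from the data. Related quantities have been computed for a single fit with $k$ proportional to $n$ [1, 6]. We need an exponential bound for several nested fits at once. We derive one from the classical tiling of a zonotope by parallelepipeds [12].

Section 2 describes the method and the effect of the zero residuals. Section 3 states the main results, and Section 4 gives a remedy. The proofs are in Section 5.

## 2. Quantile screening on partial residuals

### 2.1 The greedy method

We observe $n$ independent copies of $(Y,U,X)$. Fix $\tau\in(0,1)$ and put $\psi(t)=\tau-I(t<0)$ and $\rho(t)=t\psi(t)$. Let $\mathcal S_n$ be a spline space containing the constants, with basis $B=(B_1,\dots,B_d)^T$.

For $S\subset\{1,\dots,p\}$ with $K=|S|$, regress $Y_i$ on $H_i=B(U_i)\otimes(1,X_{iS})$ with loss $\rho$. Take a basic solution, with residuals $r_i$, and let $h=\{i:r_i=0\}$. For continuous errors and a design of full rank, $|h|=(K+1)d$ almost surely. The utility of $j\notin S$ is
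$$N_j(S)=\frac1n\sum_{i=1}^n\{\hat a(U_i)+\hat b(U_i)X_{ij}\}^2,\qquad(\hat a,\hat b)\in\arg\min_{a,b\in\mathcal S_n}\sum_{i=1}^n\rho\{r_i-a(U_i)-b(U_i)X_{ij}\}.$$
No centring is needed, because zero is an intercept-only quantile fit to the $r_i$. Ties between minimizers are resolved by a fixed rule using only the data of that fit, cell by cell in the case of step functions.

The *greedy method* starts at $S_0=\emptyset$. It stops at $S_K$ if all utilities vanish. Otherwise it forms $S_{K+1}$ by adding the first maximizer of $N_j(S_K)$.

This is the screening loop of [17, Section 4], with one selection per round as in the computations of [5], and without the intermediate SCAD pruning. As in [5], the partial residual is the observed response minus the fit.

To cover other selection rules, call a sequence $j_1,\dots,j_L$ of distinct active covariates *admissible* if $N_{j_{K+1}}(\{j_1,\dots,j_K\})>0$ for all $0\le K<L$. Let $L_n$ be the greatest length of an admissible sequence.

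### 2.2 The zero residuals act as a penalty

Optimality of the joint fit gives centred regression rank scores $v_i\in[\tau-1,\tau]$ [7], which satisfy
$$v_i=\psi(r_i)\quad(i\notin h),\qquad\sum_iv_iH_i=0.\tag{2}$$

**Proposition 1.** *Let $\ell_i=a(U_i)+b(U_i)X_{ij}$ with $a,b\in\mathcal S_n$. The right derivative of $t\mapsto\sum_i\rho(r_i-t\ell_i)$ at zero is*
$$\begin{aligned}D(\ell)&=\sum_{i\in h}\rho(-\ell_i)-\sum_{i\notin h}\psi(r_i)\ell_i\\&=\sum_{i\in h}\{(1-\tau+v_i)\ell_i^++(\tau-v_i)\ell_i^-\}-\sum_iv_ib(U_i)X_{ij}.\end{aligned}\tag{3}$$
*If $D(\ell)<0$ for some $\ell$, then $N_j(S)>0$. If $D(\ell)>0$ for all $\ell\ne0$, then $N_j(S)=0$.*

*Proof.* Differentiate term by term, then add and subtract $\sum_hv_i\ell_i$ and use $\sum_iv_ia(U_i)=0$. The last two claims follow from convexity. ∎

The sum over $h$ in (3) behaves like a lasso penalty whose weight increases with $K$.

## 3. Theoretical properties

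### 3.1 Sure screening below the threshold

We use the following conditions, in which $\eta>0$ is fixed and $m=n/d$.

(i) The $X_j$ are independent standard normal, and $X$, $U$, $\varepsilon$ are independent. The density of $\varepsilon$ is fixed, bounded, continuous and positive on $\mathbb R$.

(ii) $\mathcal S_n$ consists of the step functions on $d\le n^{1-\eta}$ intervals, called cells, each of probability $1/d$ under $U$. The functions $\beta_j$ and $\sigma$ belong to $\mathcal S_n$.

(iii) $0<\sigma(u)\le\min_{j\in\mathcal M_*}\|\beta_j\|$ for all $u$.

(iv) $\log p\le m^{1/3-\eta}$.

Cauchy errors and heteroscedasticity in $U$ are allowed. The case $d=1$ is linear quantile regression. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, put $z=\Phi^{-1}(\tau)$, and define
$$s_*=\Big(\frac{27}{4}\,e^{-z^2}m^2\Big)^{1/3}.$$

**Theorem 1.** *Assume (i)–(iv) and $\limsup s/s_*<1$. Then $P(S_s=\mathcal M_*)\to1$. If also $\liminf s/s_*>0$, the method stops at $\mathcal M_*$ with probability tending to one.*

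### 3.2 Premature stopping above the threshold

For $\kappa>1$, let $x_\kappa\in(0,2/3)$ be the smallest positive root of $27\kappa^3x^2(1-x)=4$.

**Theorem 2.** *Assume (i)–(iv), $\beta_j\equiv1$ for $j\in\mathcal M_*$, and $s/s_*\to\kappa\in(1,\infty)$.*

1. *With probability tending to one, the greedy method stops at a set $\hat S\subset\mathcal M_*$. Moreover, $|\hat S|/s\to x_\kappa$ in probability.*
2. *$L_n/s\to x_\kappa$ in probability.*
3. *Let $S\subset\mathcal M_*$ be nonrandom, with $|S|/s\to x$ and $27\kappa^3x^2(1-x)>4$. Then $P\{N_j(S)=0\text{ for all }j\notin S\}\to1$.*

**Remark 1.** For $\kappa=1.01,\ 1.1,\ 1.5$ and $2$, the limit $x_\kappa$ is about $0.60,\ 0.45,\ 0.24$ and $0.15$. By part 2, an oracle that knows $\mathcal M_*$ and tries all $s!$ orders recovers the same limiting fraction.

**Remark 2.** The constant has a simple heuristic explanation. After $K$ rounds, a remaining active covariate has score about $m\phi(z)/\sqrt{s-K}$ in each cell, while the penalty in (3) is about $K\phi(0)$. The product $K\sqrt{s-K}$ is largest at $K=2s/3$. With $x=K/s$,
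$$\Big\{\frac{\phi(0)K\sqrt{s-K}}{\phi(z)\,m}\Big\}^2=\frac{27}4\Big(\frac s{s_*}\Big)^3x^2(1-x).\tag{4}$$

**Remark 3.** The permutation step of [17] admits a covariate only if its utility exceeds a nonnegative threshold. It therefore adds nothing to the sets in part 3. A rule that admits many covariates at once may jump over those sets, and we make no claim about its path.

The barrier also exists for smooth splines, including the cubic splines used in [17].

**Theorem 3.** *Assume (i). Let $\mathcal S_n$ be a fixed spline space of any degree on a compact interval containing the range of $U$, with $EB(U)B(U)^T$ nonsingular. Let $\beta_0\equiv0$, $\sigma\equiv1$ and $\beta_j\equiv1$ for $j\in\mathcal M_*$. If $n^{2/3+\eta}\le s\le n^{1-\eta}$, then $L_n/s\to0$ in probability.*

In this setting the greedy method either stops or makes a false selection within $o_p(s)$ rounds. We do not determine the exact threshold for splines of positive degree.

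## 4. A rank-score version

The barrier comes from the marginal refit to the residuals. It disappears if that refit is replaced by
$$\tilde N_j(S)=\max_{\text{cells }I}\Big|\sum_{i:U_i\in I}v_iX_{ij}\Big|,$$
with $v$ as in (2). Selecting by a dual vector is a standard idea in greedy approximation [13]. We record the following result for comparison.

**Theorem 4.** *Assume (i)–(iii). There is $c>0$, depending only on $\tau$ and the law of $\varepsilon$, such that if $s\log(np)\le cm$, the greedy method based on $\tilde N_j$ satisfies $P(S_s=\mathcal M_*)\to1$.*

## 5. Proofs

Take $\mathcal M_*=\{1,\dots,s\}$. Constants $c,C>0$ may change from line to line, $n$ is large, and "whp" means with probability tending to one. In Sections 5.1–5.5, conditions (i)–(iv) hold and $s=O(m^{2/3})$. Put
$$\lambda=\log m,\qquad K_0=\lceil m^{2/3}\lambda^{-6}\rceil .$$

### 5.1 Uniform estimates

Condition on the $U_i$. Whp all cells have size $(1+o(1))m$. This factor affects no estimate, so within a cell we also write $m$ for its size. The cells are independent and all fits split over them. The utility $N_j(S)$ is an average of cell utilities, with weights $(1+o(1))/d$.

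Fix a cell. Write $X_i=(X_{i1},\dots,X_{is})$, $Z_i=(\varepsilon_i,X_i)$ and $\bar\beta=(\sigma,\beta_1,\dots,\beta_s)$.

For a unit vector $\theta=(\theta_0,\theta_X)$, let $F_\theta$, $f_\theta$ and $q_\theta$ be the distribution function, density and $\tau$-quantile of $\theta^TZ_i$. They depend only on $\theta_0\in[-1,1]$. By (i), $f_\theta(t)$ is bounded, positive and jointly continuous in $(\theta_0,t)$. Hence $\nu(\theta_0)=f_\theta(q_\theta)$ is continuous and positive, with $\nu(0)=\phi(z)$.

For $S\subset\mathcal M_*$ put
$$k=K+1,\qquad S^c=\mathcal M_*\setminus S,\qquad\gamma=(\beta_j)_{j\in S^c},\qquad\sigma_S^2=\sigma^2+|\gamma|^2.$$
Let $e_i^S$ be $(\sigma\varepsilon_i+\gamma^TX_{iS^c})/\sigma_S$ minus its $\tau$-quantile. From now on $h$ is the set of $k$ zero residuals in the cell.

**Lemma 1.** *Whp the following hold in every cell. Call this event $G$.*

(G1) *$|X_{ij}|\le\lambda$ for all $i$ and $j\le s$. For each $j\le s$, the sample Gram matrix of $(1,X_{ij})$ has eigenvalues in $[1/2,2]$.*

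(G2) *Every matrix formed from at most $s+1$ rows $X_i$ has operator norm at most $m^{0.34}$. Consequently $|\sum_{i\in A}w_i(1,X_i)|\le m^{0.7}$ whenever $|A|\le s+1$ and $|w_i|\le1$.*

(G3) *For all unit $\theta$ and all $t$,*
$$\Big|\sum_i\psi(\theta^TZ_i-t)(1,X_i)-m\big(\tau-F_\theta(t),\,f_\theta(t)\theta_X\big)\Big|\le m^{0.9}.$$

(G4) *Let $|S|\le K_0$, and let $\theta$ be a unit vector in the span of $\bar\beta$ and the coordinate vectors of $S$. For every interval $I$, with $P_I=P(\theta^TZ_1\in I)$,*
$$mP_I/2-K_0\lambda^2\le\#\{i:\theta^TZ_i\in I\}\le2mP_I+K_0\lambda^2.$$

(G5) *For all $S\subset\mathcal M_*$ and $|A|\le s+1$,*
$$\sum_{i\in A}\sum_{j\in S^c}\rho(-\beta_jX_{ij})\le\phi(0)|A|\,|\gamma|_1+m^{0.9}|\gamma|.$$

*Proof.* Since $d\le m^{1/\eta}$, it suffices that each failure probability be smaller than every power of $1/m$. For (G1) this follows from Gaussian and chi-square tail bounds.

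In (G2) and (G5) there are $\exp\{O(m^{2/3}\lambda)\}$ choices of sets. The operator norm in (G2) is 1-Lipschitz, with mean $O(m^{1/3})$. The sum in (G5) is $|A|^{1/2}|\gamma|$-Lipschitz, with mean $\phi(0)|A||\gamma|_1$. Gaussian concentration and a union bound give both claims.

In (G3) the centring term is the expectation, by Gaussian integration by parts. Project on each point of a $1/2$-net of the unit sphere in $\mathbb R^{s+1}$. The squared projections of the $(1,X_i)$ sum to at most $Cm$, except with probability $e^{-cm}$. Symmetrization, Sauer's lemma for half-spaces and Hoeffding's inequality then bound the probability of a deviation $x\ge C\sqrt m$ by
$$C\,5^{s+1}\{e^{-cm}+(m+1)^{s+2}e^{-cx^2/m}\}.\tag{5}$$
Take $x=m^{0.9}$.

For (G4) we use the relative Vapnik–Chervonenkis inequalities [2, Theorem 5.1]. For a class of sets with growth function $\mathcal G$, the empirical measure $P_m$ satisfies
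$$|P_m-P|\le\{x\max(P,P_m)/m\}^{1/2}$$
on the whole class, except with probability $8\mathcal G(2m)e^{-x/4}$. Here $\log\mathcal G(2m)=O(K_0\lambda)$, and we take $x=K_0\lambda^2$. ∎

**Lemma 2.** *On $G$, uniformly over cells and $S\subset\mathcal M_*$:*

(a) *$r_i=\omega(\theta^TZ_i-t)$, where $\omega=(1+o(1))\sigma_S$, $|t|\le C$, and $\theta$ is a unit vector in the span of $\bar\beta$ and the coordinate vectors of $S$.*

(b) *If $w_i=\psi(r_i)$ off $h$ and $w_i\in[\tau-1,\tau]$ on $h$, then*
$$\Big|\sum_iw_iX_{iS^c}-m\,\nu(\sigma/\sigma_S)\,\gamma/\sigma_S\Big|=o(m).$$

(c) *At most $\sqrt m$ observations have $|r_i/\sigma_S-e_i^S|\ge1$.*

*Proof.* The residuals have the form in (a) for some $\omega>0$, with $\omega\theta_0=\sigma$ and $\omega\theta_{S^c}=\gamma$. By (G2), (G3) remains true with error $2m^{0.9}$ when $\psi(r_i)$ is replaced by $w_i$. Taking $w=v$ and using (2) gives
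$$|\tau-F_\theta(t)|\le2m^{-0.1},\qquad f_\theta(t)|\theta_S|\le2m^{-0.1}.$$
By compactness, $t-q_\theta\to0$ and $|\theta_S|\le Cm^{-0.1}$. Since $\sigma_S^2=\omega^2(1-|\theta_S|^2)$, this proves (a). The $S^c$ coordinates of the same estimate give (b).

Next, $r_i/\sigma_S-e_i^S=a+\vartheta^TX_{iS}$, with $a=o(1)$ and $|\vartheta|\le Cm^{-0.1}$. The $K$ or fewer coordinates of $\vartheta$ may be padded by zeros. The proof of (G2) applies equally to sets of $\lceil\sqrt m\rceil$ rows, and we include those sets in (G2). If that many observations had $|\vartheta^TX_{iS}|\ge1/2$, we would get $\sqrt m/4\le Cm^{0.68-0.2}$, which is false. This proves (c). ∎

### 5.2 The number of negative residuals

In a cell define
$$\alpha(S)=\frac{\tau m-\#\{i:r_i<0\}}{k}=\frac1k\sum_{i\in h}(\tau-v_i)\in[0,1].$$
Let $\bar v_i=\psi(r_i)$ off $h$, and $\bar v_i=\tau-\alpha$ on $h$. Then $\sum_i\bar v_i=0$, so (3) holds in the cell with $\bar v$ in place of $v$. The cell utility of $X_j$ therefore vanishes whenever
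$$\Big|\sum_i\bar v_iX_{ij}\Big|<\min(\alpha,1-\alpha)\,\min_a\sum_{i\in h}|X_{ij}-a|.\tag{6}$$

The next lemma compares the $\alpha(S)$ of several fits with independent averages of uniform variables. Let $g_k$ be the density of a sum of $k$ independent uniform variables on $[0,1]$.

**Lemma 3.** *Fix an integer $R\ge1$ and $c_0>0$. Let $S^1,\dots,S^R$ be nonrandom, nonempty subsets of $\mathcal M_*$, and put $k_l=|S^l|+1$. Suppose that, in a given cell,*
$$P(\varsigma_le_1^{S^l}>1\text{ for all }l)\ge c_0\quad\text{for every }\varsigma\in\{-1,1\}^R.\tag{7}$$
*Let $G'$ be the event that (G1)–(G5) hold in that cell. Then, for all $\alpha_1,\dots,\alpha_R$,*
$$P\{G',\ \alpha(S^l)=\alpha_l\text{ for all }l\}\le e^{m^{0.6}}\prod_{l=1}^Rg_{k_l}(k_l\alpha_l)+e^{-cm}.$$

*Proof. Step 1: observations with known signs.* Give observation $i$ the label $\varsigma$ if $\varsigma_le_i^{S^l}>1$ for all $l$. Leave it unlabelled if there is no such $\varsigma$. Except with probability $e^{-cm}$, each label occurs at least $c_0m/2$ times. We assume this below.

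On $G'$, Lemma 2(c) gives a set $V$, with $|V|\le R\sqrt m$, such that every labelled $i\notin V$ has nonzero residuals of signs $\varsigma_1,\dots,\varsigma_R$ in the $R$ fits. There are at most $\exp(C\sqrt m\lambda)$ choices of $V$. Fix one, and let $J$ be the set of labelled observations outside $V$.

Condition on the labels and on all $Z_i$ with $i\notin J$. For $i\in J$, the vector $\psi_i=(\psi(e_i^{S^l}))_{l\le R}$ is now fixed. Put
$$w_0=\sum_{i\in J}\psi_i\in\mathbb R^R,\qquad W=\sum_{i\in J}X_i\psi_i^T\in\mathbb R^{s\times R}.$$
Only $W$ is random, and $|W|\le m^2$ on $G'$.

*Step 2: the density of $W$.* Let $\Pi$ project $\mathbb R^s$ onto the span of the $R$ vectors $\gamma$, each padded with zeros. The labels depend only on $(\varepsilon_i,\Pi X_i)$. Hence $(I-\Pi)W$ is independent of $\Pi W$, and is centred Gaussian with covariance $I\otimes\Gamma$, where $\Gamma=\sum_J\psi_i\psi_i^T$. The vectors in $\{\tau-1,\tau\}^R$ span $\mathbb R^R$, so $\Gamma\succeq cmI$.

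Given its label, $\Pi X_i$ has density at most $1/c_0$. Choosing $R$ observations with linearly independent $\psi_i$ shows that $\Pi W$ has density at most $C$. Thus the density of $W$ satisfies $\pi(y)\le C\pi_0((I-\Pi)y)$, where $\pi_0$ is the Gaussian density just described.

Let $\pi_1$ be the Gaussian density whose covariance is $1+\delta$ times that of $\pi_0$, with $\delta=m^{-0.1}$. Define
$$\tilde\pi(y_0,y)=\pi_1((I-\Pi)y)\,I(|y_0|\le m^3,\ |\Pi y|\le m^3).$$
Its integral over $\mathbb R^R\times\mathbb R^{s\times R}$ is at most $m^C$.

Apply the inequality $|x|^2\ge|x'|^2/(1+\delta)-|x-x'|^2/\delta$ in whitened coordinates. Whenever $|y|\le m^2$ and $|(y_0',y')-(w_0,y)|\le\sqrt R\,m^{0.7}$, it gives
$$\pi(y)\le C(1+\delta)^{Rs/2}e^{Cm^{0.4}/\delta}\,\tilde\pi(y_0',y')\le e^{Cm^{0.57}}\,\tilde\pi(y_0',y').\tag{8}$$

*Step 3: tiles.* For fit $l$, consider the check loss of the observations outside $J$, with regressors $x_i=(1,X_{iS^l})$. For $A\subset J^c$ with $|A|=k_l$, let $r_i^A$ be the residuals of the fit that interpolates $A$. The subdifferential of the loss at that fit is the parallelepiped
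$$P_A^l=\Big\{-\sum_{i\in J^c\setminus A}\psi(r_i^A)x_i-\sum_{i\in A}v_ix_i:\ v\in[\tau-1,\tau]^A\Big\}.$$
Different sets $A$ give different fits almost surely. Subdifferentials of a convex function at different points have disjoint interiors, so these tiles do too.

The first coordinate of a point of $P_A^l$ is a constant minus $\sum_Av_i$. The section on which $\sum_A(\tau-v_i)=k_l\alpha_l$ is therefore a level set of the first coordinate. Its $(k_l-1)$-dimensional volume is
$$g_{k_l}(k_l\alpha_l)\operatorname{vol}(P_A^l).\tag{9}$$

*Step 4: summation.* Call $\mathbf A=(A_1,\dots,A_R)$ *eligible* if, for every $l$, the tile $P^l_{A_l}$ has diameter at most $m^{0.7}$ and the section in (9) lies at first coordinate $w_{0l}$. Eligibility is determined by the conditioning.

Let $\mathcal C_{\mathbf A}$ be the set of $(y_0,y)$ such that $(y_{0l},y_{S^l,l})\in P^l_{A_l}$ for all $l$. These cylinders have disjoint interiors. On the event of the lemma, with our choice of $V$, equation (2) and (G2) place $(w_0,W)$ in an eligible cylinder.

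Fix the coordinates of $y$ that the cylinder leaves free. On the product of the sections, (8) bounds $\pi(y)I(|y|\le m^2)$ by $e^{Cm^{0.57}}$ times the infimum of $\tilde\pi$ over the product of the tiles. Using (9) and integrating over the free coordinates gives the conditional bound
$$P\{(w_0,W)\in\mathcal C_{\mathbf A},\,|W|\le m^2\}\le e^{Cm^{0.57}}\prod_lg_{k_l}(k_l\alpha_l)\int_{\mathcal C_{\mathbf A}}\tilde\pi .$$
The integrals sum over $\mathbf A$ to at most $m^C$. Summing over $V$ completes the proof. ∎

**Lemma 4.** (a) *Whp, $\min\{\alpha(S),1-\alpha(S)\}\ge\lambda^{-7}$ in every cell, for every $S\subset\mathcal M_*$ with $K\ge K_0$.*

(b) *Let $\beta_j\equiv1$ on $\mathcal M_*$ and $s\asymp m^{2/3}$. Fix $\delta\in(0,1/2)$ and $0<x_1<x_2<1$. Call $S$ balanced if $|\alpha(S)-1/2|<\delta$ in every cell. A nonrandom $S$ with $K\ge x_1s$ is balanced whp. Moreover, for some $c>0$, whp every ordering of $\mathcal M_*$ has at least $cs$ balanced initial segments with size in $[x_1s,x_2s]$.*

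*Proof.* The value $g_k(x)$ is the probability that a sum of $k-1$ uniform variables lies in $[x-1,x]$. The volume of a simplex and Hoeffding's inequality give, for large $k$,
$$g_k(k\alpha)\le e^k\min(\alpha,1-\alpha)^{k-1},\qquad g_k(k\alpha)\le e^{-\delta^2k}\ \text{ if }|\alpha-1/2|\ge\delta .$$
Also, $\alpha(S)$ has at most $m+1$ possible values. For $R=1$, condition (7) holds uniformly by compactness.

(a) There are at most $(es/K)^K\le(C\lambda^6)^K$ sets of size $K$. By Lemma 3, the probability of failure on $G$ is at most
$$d(m+1)\Big\{e^{m^{0.6}}\sum_{K\ge K_0}(C/\lambda)^K+2^se^{-cm}\Big\}\to0 .$$

(b) The first claim follows from Lemma 3 with $R=1$. For the second, choose $R$ with $\delta^2x_1R>1+\log(R+1)$, and put $Q=\lfloor(x_2-x_1)s/R\rfloor$. Consider chains $S^1\subset\dots\subset S^R$ whose sizes lie in $[x_1s,x_2s]$ and increase in steps of $Q$. There are at most $(R+1)^s$ such chains.

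For each chain, the sums $s^{-1/2}\sum_{j\in\mathcal M_*\setminus S^l}X_{1j}$ form a Gaussian vector whose covariance eigenvalues are bounded above and away from zero. In addition, $\sigma\varepsilon_1/\sqrt s\to0$ in probability and $\sigma_{S^l}\asymp\sqrt s$. Hence (7) holds uniformly for the chain and its subchains.

If no member of a chain is balanced, assign to each member a cell where balance fails. There are $d^R$ assignments. By Lemma 3 and independence of the cells, the probability that $G$ holds and such a chain exists is at most
$$(R+1)^sd^R\exp\{-\delta^2x_1Rs+o(s)\}\to0 .$$
The initial segments of any ordering contain $Q$ disjoint chains. Each of these has a balanced member. ∎

### 5.3 Inactive covariates are not selected

Following [14], consider the greedy method restricted to $\mathcal M_*$. Its path is independent of the inactive covariates.

**Lemma 5.** *Whp, at every set $S$ on the restricted path:*

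(a) *if $K\ge K_0$, all inactive utilities vanish;*

(b) *if $K<\min(K_0,s)$, the largest active utility is positive and exceeds every inactive utility.*

*Part (a) also holds whp for a nonrandom $S\subset\mathcal M_*$.*

*Proof.* Condition on $U$, $\varepsilon$ and the active covariates, and assume $G$ and the conclusion of Lemma 4(a). An inactive column $x$ is then standard normal. Each exceptional event below has probability at most $C\exp(-cm^{1/3}\lambda^{-26})$. By (iv), we can take a union over columns, cells and rounds.

(a) Outside such an event,
$$\Big|\sum_i\bar v_ix_i\Big|<\lambda^{-7}k/2,\qquad\min_a\sum_h|x_i-a|>k/2.$$
The second bound holds because the minimum is $\sqrt k$-Lipschitz, with mean $(2\phi(0)+o(1))k$. Thus (6) holds.

(b) *Inactive columns.* Put $\Delta=K_0\lambda^3/m$. By Lemma 2(a) and (G4), each of the sets
$$I_+=\{i:0<r_i\le\Delta\omega/4\},\qquad I_-=\{i:-\Delta\omega/4\le r_i<0\}$$
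has at least $cK_0\lambda^3$ elements. Outside an exceptional event, at least a tenth of each set has $x_i\ge1$, and at least a tenth has $x_i\le-1$. We may also assume $|x|^2\le2m$ and $|\sum_i\psi(r_i)x_i|\le K_0$. By (2), $|\sum_i\psi(r_i)|\le k\le K_0$.

Let $\ell_i=a+bx_i$ with $|a|+|b|=\Delta\omega$. We have
$$\rho(r_i-\ell_i)-\rho(r_i)+\psi(r_i)\ell_i=\begin{cases}(\ell_i-r_i)^+,&r_i\ge0,\\(r_i-\ell_i)^+,&r_i<0.\end{cases}$$
If $a\ge0$, this is at least $3\Delta\omega/4$ on a tenth of $I_+$. If $a<0$, the same is true on a tenth of $I_-$. The loss at $(a,b)$ therefore exceeds the loss at zero by at least $(cK_0\lambda^3-K_0)\Delta\omega>0$.

By convexity, every minimizer has $|a|+|b|<\Delta\omega$. Writing $\bar\sigma_S^2$ for the average of $\sigma_S^2$ over cells, we obtain
$$\max_{j\notin\mathcal M_*}N_j(S)\le C\Delta^2\bar\sigma_S^2\le C\lambda^{-6}m^{-2/3}\bar\sigma_S^2.\tag{10}$$

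*Active columns.* For $j\in S^c$ let $t_j=|\hat a_j|+|\hat b_j|$ in the cell. By (G1), the marginal fit changes the sign of no residual with $|r_i|>\lambda t_j$. Its optimality condition and (G4) give
$$\Big|\sum_i\psi(r_i)X_{ij}\Big|\le\lambda\,\#\{i:|r_i|\le\lambda t_j\}\le Cm\lambda^2t_j/\omega+K_0\lambda^3 .$$
Take Euclidean norms over $j\in S^c$. Since $\sqrt sK_0\lambda^3=o(m)$, Lemma 2(b) yields
$$\sum_{j\in S^c}t_j^2\ge c\lambda^{-4}\{|\gamma|^2-o(\sigma_S^2)\}.$$
By (G1), the cell utility is at least $ct_j^2$. By (iii), the average of $|\gamma|^2$ over cells is at least $\bar\sigma_S^2/2$. Hence
$$\max_{j\in S^c}N_j(S)\ge c\lambda^{-4}\bar\sigma_S^2/s,$$
which exceeds (10). ∎

Whp, therefore, the actual path agrees with the restricted path until the latter ends. If it ends with $K\ge K_0$, the actual method stops there too.

### 5.4 Proof of Theorem 1

We show that for each fixed $\delta>0$, on $G$ and for all proper subsets $S$ of $\mathcal M_*$,
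$$\phi(0)K\sqrt{s-K}\le(1-\delta)\phi(z)m\quad\Longrightarrow\quad\max_{j\in S^c}N_j(S)>0.\tag{11}$$

Suppose that all these utilities vanish. By (iii), some cell has $|\gamma|^2\ge(s-K)\sigma^2$. Apply Proposition 1 with $\ell_i=\beta_jX_{ij}$ in that cell and $\ell_i=0$ elsewhere. Summing over $j\in S^c$ and using (G5) gives
$$\gamma^T\sum_{i\notin h}\psi(r_i)X_{iS^c}\le\{\phi(0)k\sqrt{s-K}+m^{0.9}\}|\gamma| .$$
By Lemma 2(b),
$$\nu(\sigma/\sigma_S)\,|\gamma|/\sigma_S\le\phi(0)K\sqrt{s-K}/m+o(1).$$

Since $\sigma^2/\sigma_S^2\le1/(s-K+1)$, the left side is bounded away from zero. As $K/m\to0$, the inequality forces $s-K\to\infty$. The left side then tends to $\phi(z)$, contradicting the premise of (11).

If $\limsup s/s_*<1$, then (4) and $x^2(1-x)\le4/27$ show that the premise holds for every $K<s$, with some fixed $\delta$. The restricted path thus reaches $\mathcal M_*$. Lemma 5 gives both claims of the theorem. ∎

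### 5.5 Proof of Theorem 2

By (4) and (11), the restricted path has length at least $(x_\kappa-o_p(1))s$, and it is admissible. In view of Lemma 5, parts 1 and 2 follow once we show $L_n\le(x_\kappa+o_p(1))s$.

Fix $x_\kappa<x_1<x_2<2/3$. By (4), there is $\delta_0>0$ such that
$$\phi(0)k\sqrt{s-K}\ge(1+\delta_0)\phi(z)m\qquad(x_1s\le K\le x_2s).\tag{12}$$
Choose $\delta\in(0,1/2)$ so small that
$$\frac{1+\delta}{1+\delta_0}\phi(0)+\delta<(1-2\delta)^2\phi(0).\tag{13}$$

Fix a nonrandom ordering $j_1,\dots,j_s$. At step $K$, put $S=\{j_1,\dots,j_K\}$ and $T_i=\sum_{j\in S^c}X_{ij}$. Let $\mathcal F_K$ be generated by $U$, $\varepsilon$, $Y$ and the columns in $S$. The fit and the $T_i$ are $\mathcal F_K$-measurable. For $j\in S^c$,
$$X_{ij}=\frac{T_i}{s-K}+\Big(1-\frac1{s-K}\Big)^{1/2}\xi_i,\tag{14}$$
where the $\xi_i$ are independent standard normal given $\mathcal F_K$.

Call a step $K\in[x_1s,x_2s]$ *closed* if $S$ is balanced and, in every cell,
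$$\Big|\sum_i\bar v_iT_i\Big|\le(1+\delta)\phi(z)m\sqrt{s-K},\qquad\sum_{i\in h}|T_i|\le m^{0.4}(s-K).$$
This event belongs to $\mathcal F_K$. On $G$ the two inequalities hold for every such $S$, by Lemma 2(b) and (G2). By Lemma 4(b), whp every ordering has at least $cs$ closed steps.

Given $\mathcal F_K$, except with probability $e^{-cm^{1/3}}$, every cell satisfies
$$\Big|\sum_i\bar v_i\xi_i\Big|\le\delta k,\qquad\min_a\sum_h|\xi_i-a|\ge2(1-\delta)\phi(0)k .$$
At a closed step, (12) and (14) then bound the left side of (6) by $k$ times the left side of (13). The right side of (6) is at least $(1-2\delta)^2\phi(0)k$. Hence, at a closed step,
$$P\{N_j(S)>0\mid\mathcal F_K\}\le e^{-cm^{1/3}}\qquad(j\in S^c).\tag{15}$$

The event $\{N_{j_{K+1}}(S)>0\}$ belongs to $\mathcal F_{K+1}$. Apply (15) successively at the closed steps, which are stopping times. The probability that the ordering has at least $cs$ closed steps, with a positive utility for the next covariate at each, is at most $\exp(-c'sm^{1/3})$.

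There are at most $e^{s\lambda}$ orderings, and every admissible sequence extends to one. Therefore $L_n\le x_2s+1$ whp. Letting $x_2\downarrow x_\kappa$ proves parts 1 and 2.

For part 3, inequality (12) holds on a small interval around $x$. The given $S$ is closed whp, by Lemma 4(b). Apply (15) with a union bound over $S^c$, and Lemma 5(a) to the inactive covariates. ∎

### 5.6 Proof of Theorem 3

Change basis so that $EB(U)B(U)^T=I$, and write $B_i=B(U_i)$. Put $\lambda=\log n$, $\zeta=n^{-\eta/4}$ and $k=(K+1)d$. Fix $x\in(0,1/4)$, and consider sets $S\subset\mathcal M_*$ with $xs\le K\le2xs$. Here $h$ is again the set of all zero residuals.

We have $r_i/\sigma_S=e_i-H_i^T\hat\vartheta$, where $e_i=e_i^S$ is independent of $H_i$. The density of $e_i$ is bounded, and bounded below on $[-1,1]$. The $H_i$ are isotropic and uniformly sub-Gaussian.

*Step 1: uniform bounds.* The arguments of Lemma 1 show that whp the following hold for all such $S$.

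- The design has full rank, and $\sum_iB_iB_i^T\succeq nI/2$.
- The matrix of all active covariates has norm at most $2\sqrt n$, and $\max_i\sum_{j\le s}|X_{ij}|\le s$.
- Any $k$ rows $H_i$, and any $k$ rows $(1,X_i)$, form a matrix of norm at most $\lambda\sqrt s$.
- The score $\sum_i\psi(e_i-H_i^T\vartheta)H_i$ is within $\lambda\sqrt{ns}$ of its mean, for all $\vartheta$.

We work on this event. By the Paley–Zygmund inequality,
$$-\vartheta^TE\psi(e_1-H_1^T\vartheta)H_1\ge cE\{|H_1^T\vartheta|\min(|H_1^T\vartheta|,1)\}\ge c|\vartheta|\min(|\vartheta|,1).$$
By (2), the score at $\hat\vartheta$ has norm at most $\lambda\sqrt{sk}$. Hence
$$|\hat\vartheta|\le C\lambda\sqrt{s/n}.\tag{16}$$

*Step 2: no fit is degenerate.* Call $S$ *degenerate* if either of the following holds.

(D1) More than $K/4$ of the $v_i$, $i\in h$, lie within $\zeta$ of $\{\tau-1,\tau\}$.

(D2) For some unit $b\in\mathbb R^d$, fewer than $K/2$ indices $i\in h$ have $|b^TB_i|>\zeta$.

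We sum over the possible sets $h$, as in the finite-sample theory of [10]. Fix $S$ and $h$, let $H_h$ have rows $H_i^T$, $i\in h$, and put $\vartheta_h=H_h^{-1}e_h$. Given the design, $\vartheta_h$ has density at most $C^k|\det H_h|$. It therefore satisfies (16) with probability at most $(C\lambda/\sqrt n)^k|\det H_h|$. Moreover $|\det H_h|\le(\lambda\sqrt s)^k$.

The residuals at $\vartheta_h$ depend on $X_{iS}$ through $d$ linear forms. Let $\Pi$ project onto a $(K-d)$-dimensional subspace orthogonal to those forms. Optimality of $\vartheta_h$ requires
$$\sum_{i\notin h}\psi(r_i)B_i\otimes\Pi X_{iS}=-\sum_{i\in h}v_iB_i\otimes\Pi X_{iS}.$$
Condition on $U$, $e$, the rows in $h$ and all $(I-\Pi)X_{iS}$. The left side is Gaussian in dimension $k'=(K-d)d$, with covariance at least $cnI$. Its density is at most $(C/\sqrt n)^{k'}$.

The right side ranges over a zonotope. Its volume is the sum of the absolute $k'\times k'$ minors of its generators [12], and is thus at most $2^k(\lambda\sqrt s)^{k'}$.

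Under (D1), $v_h$ lies in one of at most $3^k$ boxes, each with more than $K/4$ sides of length $\zeta$. Since $k-k'=d(d+1)$ is fixed, the volume bound for each box gains a factor $\zeta^{K/5}$.

Under (D2), consider the vectors $b\otimes w$ with $w$ orthogonal to $(1,X_{iS})$ for all the exceptional indices $i$. They form a space of dimension at least $K/2$, on which $H_h$ has norm at most $\zeta\lambda\sqrt s$. The determinant bound then gains a factor $\zeta^{K/2}$.

The probability that Step 1 holds and $S$ is degenerate is consequently at most
$$\binom nk\big(C\lambda^2\sqrt{s/n}\big)^k\big(C\lambda\sqrt{s/n}\big)^{k'}\zeta^{K/5}\le n^C(C\lambda^3)^k\zeta^{K/5}\le e^{-cs\lambda}.$$
A union over the $2^s$ sets shows that whp none is degenerate.

*Step 3: all orderings fail.* Use the notation of (14). Now call a step closed if $S$ is not degenerate,
$$\max_i|T_i|\le2(s-K),\qquad\text{and}\qquad\sum_i|T_i|\le3n(s-K)/\sqrt s.$$
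By Steps 1 and 2, whp all steps with $xs\le K\le2xs$ are closed, in every ordering.

At a closed step, let $h'$ consist of the $i\in h$ whose $v_i$ is farther than $\zeta$ from both endpoints. Let $\ell_i=a^TB_i+b^TB_iX_{ij}$, with $|a|^2+|b|^2=1$. By (14) and nondegeneracy,
$$E\Big(\sum_{h'}|\ell_i|\,\Big|\,\mathcal F_K\Big)\ge c\sum_{h'}(|a^TB_i|+|b^TB_i|)\ge c\zeta K .$$
The supremum over $(a,b)$ of the absolute deviation from this mean has expectation $O(\sqrt k)$, by symmetrization and contraction. It is also $C\sqrt k$-Lipschitz in $\xi$.

Except with conditional probability $e^{-c\zeta^2K}+Ce^{-c\zeta^6K^2/n}\le e^{-cn^{1/3}}$, we therefore have
$$\inf_{a,b}\sum_{h'}|\ell_i|\ge c\zeta K,\qquad\Big|\sum_iv_iB_i\xi_i\Big|\le\zeta^3K.$$
Then (3) gives
$$D(\ell)\ge c\zeta^2K-Cn/\sqrt s-\zeta^3K>0,$$
because $\zeta^2s^{3/2}/n\ge n^\eta$. Thus (15) holds with $n$ in place of $m$. The union over orderings in Section 5.5 gives $L_n\le2xs+1$ whp, and $x$ was arbitrary. ∎

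### 5.7 Proof of Theorem 4

Return to the notation of Section 5.1, and fix a small $\delta>0$. If the constant in the theorem is small enough, (5) shows that whp (G3) holds in every cell with error $\delta m$. The matrix of active covariates in each cell also has norm at most $2\sqrt m$. Replacing $\psi(r_i)$ by $v_i$ then changes the sum in (G3) by at most $k+2\sqrt{km}\le\delta m$.

Let $S$ be a proper subset of $\mathcal M_*$. By (iii), some cell has $|\gamma|\ge\sigma$. There $r_i=\omega(\theta^TZ_i-t)$ with $|\theta_X|\ge1/\sqrt2$. By (2), $|\tau-F_\theta(t)|\le2\delta$, so $f_\theta(t)\ge c_1$ for a constant $c_1>0$ that does not depend on small $\delta$.

It follows that $|\sum_iv_iX_i|\ge c_1m/2$ when $\delta$ is small. The coordinates in $S$ vanish by (2), so
$$\max_{j\in S^c}\tilde N_j(S)\ge\frac{c_1m}{2\sqrt s}.$$

Along the restricted path, $v$ is independent of the inactive columns. Gaussian tails and a union over at most $psd\le np$ sums show that whp every inactive utility is at most $3\sqrt{m\log(np)}$. This is smaller than the preceding bound when $s\log(np)\le cm$ with $c$ small. The actual path therefore follows the restricted path to $\mathcal M_*$. ∎
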